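# Vertex Separators and Vertex Congestion via Route Copying

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef, Guy, Lempel, Maarek, and Soroka proved that in a connected, undirected, and unweighted network on $n \ge 2$ nodes, the minimum sparsity of a vertex separator agrees, up to a factor of $O(\log n)$, with the reciprocal of the minimum vertex congestion of a uniform demand multicommodity flow. Their proof is a reduction to the directed Leighton–Rao theorem.

We give a short direct proof whose only outside ingredient is Menger's theorem. It uses no multicommodity duality, region growing, metric embedding, or randomness. The flow is built by one operation, *route copying*, repeated for $\lceil \log_2 n\rceil$ rounds. The resulting flow sends each commodity along a single path.

## 1 Introduction

**Separators and congestion** Suppose that every node of a connected, undirected, and unweighted network $G$ on $n\ge2$ nodes must send one unit of flow to every other node. A small set of nodes that separates two large parts of $G$ is then bound to be congested. The main theorem of Bar-Yossef *et al.* [2, Theorem 23] says that, up to a logarithmic factor, such sets are the only cause of congestion. They use it to motivate estimating the *cohesion* of a cluster by flow computations.

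Let $\mathcal{VC}(G)$ be the minimum vertex congestion and let $\eta(G)$ be the minimum sparsity of a vertex separator (definitions are given in Section 3). We prove that

$$\frac{1}{3\,\mathcal{VC}(G)}\;\le\;\eta(G)\;\le\;\frac{\operatorname{cohesion}(G)}{n}\;\le\;\frac{10\lceil\log_2 n\rceil}{\mathcal{VC}(G)}.$$

This chain contains both Theorem 23 and Corollary 25 of [2], with explicit constants. The first two inequalities are simple counting, and appear in Section 5. The difficulty lies in the third, which requires a flow of low congestion.

**Route copying** Assume for now that $n$ is a power of two. Suppose that every node has a route to a target in a set $R$, and that all the targets are equally popular. Split $R$ into two halves. This splits the nodes into two halves as well, according to their targets. By Menger's theorem, we can pair off the two halves by paths that use each node $O(1/\operatorname{cohesion}(G))$ times.

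Each node now acquires a second route: it walks to its partner and then copies the partner's route. We obtain two systems of routes, one into each half of $R$. Together they use every old route exactly twice and every pairing path exactly twice. The average load per system therefore grows only by an *additive* $O(1/\operatorname{cohesion}(G))$.

Start with every node as its own target. After $\log_2 n$ rounds there are $n$ systems, each leading all the nodes to a different single target. Their union is the desired flow. Section 4 gives the details, for all $n\ge 2$.

## 2 Related work

The logarithmic relation between sparse cuts and uniform multicommodity flow is due to Leighton and Rao [9]. They use linear programming duality to pass from flows to distances, and then find a cut by region growing. Bar-Yossef *et al.* [2] split each node in two, translate flows and separators between the two networks, and invoke the directed version of this result. A similar reduction is used in recent work of Bonnet *et al.* [3, Lemma 3].

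A second approach, due to Linial, London, and Rabinovich [10] and to Aumann and Rabani [1], replaces region growing by Bourgain's embedding theorem [4]. Feige, Hajiaghayi, and Lee [5] developed it for vertex separators. The simplest complete treatment of the vertex theorem known to us is Matoušek's exposition [11, Theorem 7.4]. This approach has three stages: dualize the flow problem, map the resulting metric to the line, and round the map to a separator. Our proof has no counterpart of the metric or the map. The logarithm is just the number of times a set can be halved.

The closest idea we know is the cut-matching game of Khandekar, Rao, and Vazirani [7]; see also [13]. It too pairs off the two sides of a bisection by a single-commodity flow, and our Lemma 5 is the standard step of that kind. In [7], the bisections are chosen by random projections, and a potential function shows that a walk along $O(\log^2 n)$ successive matchings mixes. In our construction each set of targets gets a matching of its own, and the exact balance of the targets removes the need for a mixing argument. The doubling pattern resembles bit-fixing routes in hypercubes and butterflies [8]. We have not seen this construction used to prove the flow-cut theorem.

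## 3 Separators and flows

Throughout, $G=(V,E)$ is a connected, undirected, and unweighted network with $n=|V|\ge2$ nodes. The quantities below are those of [2].

**Definition 1 (Sparsity and cohesion).** A *separation* is a partition $(S,A,B)$ of $V$ in which $S\neq\emptyset$ and no edge joins $A$ to $B$. The sides $A$ and $B$ may be empty. Let

$$\eta_G(S,A,B)=\frac{|S|}{(2|A|+|S|)(2|B|+|S|)},\qquad \sigma_G(S,A,B)=\frac{|S|}{\min\{|A|,|B|\}+|S|}.$$

The minima of $\eta_G$ and $\sigma_G$ over all separations are denoted $\eta(G)$ and $\operatorname{cohesion}(G)$, respectively.

We abbreviate $h=\operatorname{cohesion}(G)$, so $0<h\le1$. Every partition $(S,A,B)$ of $V$ with no edge between $A$ and $B$ satisfies

$$\min\{|A|,|B|\}+|S|\;\le\;|S|/h. \tag{1}$$

For $S\neq\emptyset$ this is the definition of $h$. For $S=\emptyset$, connectivity forces $A$ or $B$ to be empty, and both sides of (1) are zero.

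**Definition 2 (Vertex congestion).** A *uniform demand multicommodity flow* $f$ assigns non-negative values to the simple paths of $G$, so that for every ordered pair of distinct nodes $(u,v)$, the paths from $u$ to $v$ have total value $1$. The *congestion* of a node $v$ is

$$\mathcal{VC}_f(v)=\sum_{p:\ v\text{ is internal to }p}f(p)\;+\;\frac12\sum_{p:\ v\text{ is an end of }p}f(p).$$

The *minimum vertex congestion* is $\mathcal{VC}(G)=\min_f\max_{v\in V}\mathcal{VC}_f(v)$.

We rely on one classical result, Menger's theorem [12], in its form with node capacities (cf. [6]). This form follows from the usual one by replacing each node with as many copies as its capacity.

**Theorem 3 (Menger).** *Let $H$ be a finite undirected graph whose nodes have positive integer capacities, let $X$ and $Y$ be disjoint sets of nodes, and let $m$ be a positive integer. Suppose that every set of nodes meeting all the paths from $X$ to $Y$ has total capacity at least $m$. Then there are $m$ paths from $X$ to $Y$, repetitions allowed, such that no node lies on more of them than its capacity.*

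## 4 The route copying procedure

Set

$$k=\lceil\log_2 n\rceil,\qquad N=2^k,\qquad c=\lceil 2/h\rceil .$$

Since $n\le N<2n$, we can place a set $T$ of $N$ *tokens* on the nodes so that each node holds one or two of them. The tokens serve only to make repeated halving exact. A walk between two tokens means a walk in $G$ between the nodes that hold them, possibly of length zero.

**Definition 4 (Fans and load).** Let $R\subseteq T$ be non-empty. A *fan onto $R$* gives every token $t\in T$ a *target* in $R$ and a walk $W_t$ from $t$ to that target, so that each element of $R$ is the target of exactly $N/|R|$ tokens. The *load* $\ell_F(v)$ of a fan $F$ on a node $v$ is the number of tokens whose walks visit $v$.

### 4.1 Pairing the tokens

**Lemma 5.** *Let $T=X\cup Y$ be a partition into two sets of size $N/2$. Then $X$ can be paired off with $Y$, and each pair joined by a path in $G$, so that every node lies on at most $c$ of these paths.*

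*Proof.* Attach each token to its node as a new leaf. Give the tokens capacity $1$ and the nodes of $G$ capacity $c$. Suppose that $Z\cup S$ meets all the paths from $X$ to $Y$, where $Z\subseteq T$ and $S\subseteq V$.

Let $A$ be the union of the components of $G\setminus S$ that hold a token of $X\setminus Z$, and let $B=V\setminus(A\cup S)$. No edge joins $A$ to $B$. The tokens of $X\setminus Z$ lie on $A\cup S$. The tokens of $Y\setminus Z$ lie on $B\cup S$, since otherwise some path from $X$ to $Y$ would avoid $Z\cup S$. Each of these two sets has at least $N/2-|Z|$ tokens, and a node holds at most two. Hence, by (1),

$$N/2-|Z|\;\le\;2\bigl(\min\{|A|,|B|\}+|S|\bigr)\;\le\;c|S|.$$

So $Z\cup S$ has capacity at least $N/2$, and Theorem 3 gives $N/2$ paths from $X$ to $Y$. As tokens have capacity $1$, every token is an end of exactly one path. Removing the token leaves from these paths gives the required paths in $G$. □

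### 4.2 Splitting a fan

The procedure in Figure 1 is first called with $R=T$ and with the *trivial fan*, in which every token is its own target and every walk has length zero.

```
1: Procedure copyRoutes(F, R)
2:   if |R| = 1, output F and return
3:   split R arbitrarily into halves R_0, R_1
4:   X_i := the tokens whose target under F is in R_i   (i = 0, 1)
5:   pair off X_0 with X_1 by paths, using Lemma 5
6:   for i = 0, 1 do
7:     in F_i, each token of X_i keeps its walk and its target
8:     in F_i, each other token walks to its partner,
         and then copies the partner's walk and target
9:     copyRoutes(F_i, R_i)
```

Figure 1: Routing all the tokens to every token of $R$.

**Example run** Let $G$ be the cycle on the nodes $1,2,3,4$, with one token per node. Split the targets into $\{1,2\}$ and $\{3,4\}$, and use the pairing paths $14$ and $23$. The fan onto $\{1,2\}$ then consists of the walks $1$, $2$, $32$, and $41$. When this fan is split, the tokens $1,4$ have target $1$ and the tokens $2,3$ have target $2$. With the pairing paths $12$ and $43$, we obtain the fan $1,\,21,\,341,\,41$ onto $\{1\}$ and the fan $12,\,2,\,32,\,432$ onto $\{2\}$. The targets $\{3,4\}$ are handled symmetrically.

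**Analysis** We first bound the cost of one split.

**Lemma 6.** *Let $F$ be a fan onto $R$, and let $R=R_0\cup R_1$ be a partition into two sets of equal size. Then $F_0$ and $F_1$, as defined in Figure 1, are fans onto $R_0$ and $R_1$, and every node $v$ satisfies*

$$\ell_{F_0}(v)+\ell_{F_1}(v)\;\le\;2\,\ell_F(v)+2c .$$

*Proof.* We have $|X_i|=|R_i|\cdot N/|R|=N/2$, so Lemma 5 applies. In $F_i$, each token of $X_i$ shares its old target with its partner. Every element of $R_i$ is thus the target of $2N/|R|=N/|R_i|$ tokens, and $F_i$ is a fan onto $R_i$.

Consider a pair $x\in X_0$, $y\in X_1$, with old walks $W_x,W_y$ and pairing path $P$. Traversing $P$ in the appropriate direction, their new walks are:

| | walk of $x$ | walk of $y$ |
|---|---|---|
| in $F_0$ | $W_x$ | $P$, then $W_x$ |
| in $F_1$ | $P$, then $W_y$ | $W_y$ |

Each of $W_x$, $W_y$, and $P$ appears exactly twice. Now sum over all pairs, recalling that $v$ lies on at most $c$ pairing paths. □

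**Lemma 7.** *There is a uniform demand multicommodity flow $f$ on $G$, using one path for each ordered pair of distinct nodes, such that $\mathcal{VC}_f(v)\le 10nk/h$ for every node $v$.*

*Proof.* At depth $j$ of the recursion, for $0\le j\le k$, there are $2^j$ fans. Their target sets have size $2^{k-j}$ and partition $T$. Fix a node $v$, and let $L_j$ be the average load of these fans on $v$. The trivial fan gives $L_0\le2$, and Lemma 6 gives $L_{j+1}\le L_j+c$. Hence $L_k\le 2+kc$.

At depth $k$ there is one fan onto each single token. Together these $N$ fans contain a walk from every token to every token, and at most $N(2+kc)$ of the walks visit $v$.

Choose one token on each node, and keep only the walks between distinct chosen tokens. Shortcut each of them to a simple path, which increases no load, and send one unit of flow along it. Since $N<2n$, $c\le3/h$, and $2\le 2k/h$, the resulting flow satisfies

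$$\mathcal{VC}_f(v)\;\le\;N(2+kc)\;\le\;2n\cdot\frac{5k}{h}. \qquad\square$$

## 5 From routes to sparsity

It remains to show that a sparse separation forces congestion. This direction is standard (cf. [9, 11]).

**Lemma 8.** *Every separation $(S,A,B)$ of $G$ satisfies*

$$\frac{1}{3\,\mathcal{VC}(G)}\;\le\;\eta_G(S,A,B)\;\le\;\frac{\sigma_G(S,A,B)}{n}.$$

*Proof.* Write $s=|S|$, $a=|A|$, and $b=|B|$, and assume without loss of generality that $a\le b$. The right inequality holds because $2a+s\ge a+s$ and $2b+s\ge n$.

For the left inequality, take an optimal flow. Each node of $S$ is an end of $2(n-1)$ units of flow, which contribute $n-1$ to its congestion. In addition, $2ab$ units travel between $A$ and $B$, along paths that all have an internal node in $S$. Therefore

$$s\cdot\mathcal{VC}(G)\;\ge\;2ab+(n-1)s.$$

Since $s\ge1$ and $n\ge2$, we have $2n-s\le3(n-1)$, and so

$$(2a+s)(2b+s)\;=\;4ab+(2n-s)s\;\le\;3\bigl(2ab+(n-1)s\bigr)\;\le\;3s\cdot\mathcal{VC}(G).\qquad\square$$

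**Theorem 9.** *Every connected, undirected, and unweighted network $G$ on $n\ge2$ nodes satisfies*

$$\frac{1}{3\,\mathcal{VC}(G)}\;\le\;\eta(G)\;\le\;\frac{\operatorname{cohesion}(G)}{n}\;\le\;\frac{10\lceil\log_2 n\rceil}{\mathcal{VC}(G)}.$$

*Proof.* Minimizing over separations in Lemma 8 gives the first two inequalities. Lemma 7 gives $\mathcal{VC}(G)\le10nk/h$, which is the third. □

The bounds on $\eta(G)$ are Theorem 23 of [2]. Multiplying the chain by $n$ gives their Corollary 25:

**Corollary 10.** *Under the assumptions of Theorem 9,*

$$\frac{n}{3\,\mathcal{VC}(G)}\;\le\;\operatorname{cohesion}(G)\;\le\;\frac{10\,n\lceil\log_2n\rceil}{\mathcal{VC}(G)}.$$

*Remark.* We allowed a side of a separation to be empty, as in Section 6.1 of [2]. This gives cliques cohesion $1$. If $G$ is not a clique, Theorem 9 also holds when both sides are required to be non-empty. Indeed, a separation with an empty side has $\sigma_G=1$, while taking two non-adjacent nodes as the sides gives $\sigma_G<1$. The restriction therefore leaves the cohesion unchanged, and Lemma 8 applies to each separation individually.

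## 6 Conclusions

We derived the relation between sparse vertex separators and vertex congestion from Menger's theorem by route copying. The key point is that a split doubles the use of the old routes, but also doubles the number of fans, so the average load grows additively.

The proof is constructive. Given the value $c$, it makes fewer than $2n$ single-commodity flow computations, and its output needs no rounding to become integral. A natural question is whether the fans at one depth can share their pairings, so that only polylogarithmically many such computations are needed for the same congestion bound.
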